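# Reachability in Automatic Priority Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relation on $\mathbb N^d$ is *automatic* if a finite automaton recognises it in a fixed integer base $k\ge 2$. It is *monotone* if it is preserved by adding the same non-negative vector to source and target. Counter systems with monotone automatic steps are Petri nets with a regular, possibly infinite, set of transitions. We prove that their reachability problem is decidable, also in the presence of nested zero tests, and that non-reachability is always witnessed by an automatic inductive invariant. Their reachability sets need not be almost semilinear, so the known theory of Priority VAS does not apply. We also locate two limits of the result. For a fixed finite set of tests given by systems of linear inequalities, reachability with monotone automatic steps is decidable if and only if the recession cones of the tests form a chain. With Fibonacci numeration in place of base $k$, reachability is undecidable even without tests.

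## 1 Introduction

A vector addition system (VAS), or Petri net, is a program over non-negative counters whose instructions add constant vectors. Its reachability problem is decidable [21, 15, 16] and Ackermann-hard [7, 18]. Leroux [17] showed that non-reachability always has a semilinear inductive invariant as a certificate. *Priority VAS* can also test counters for zero, provided that the tested sets of counters are nested. Their reachability problem was decided by Reinhardt [23], and semilinear invariants exist for them as well [3, 11].

Guttenberg [11] explained the role of the nesting: Priority VAS correspond to regular expressions over VAS in which only *monotone* relations are iterated. This raises the question of how far monotonicity alone goes. How complicated may a monotone step be before reachability becomes undecidable?

Monotone semilinear steps can be simulated by ordinary VAS [1, Lemma 4.4], see also [9]. The most general earlier answer that we know is due to Guttenberg, Czerwiński and Lasota [12], who allow monotone steps from any *approximable* class of relations. Both [11] and [12] need more than monotonicity. Every infinite set that is approximable, or almost semilinear, contains an infinite arithmetic progression. The instruction "add a power of two" is therefore out of reach. Indeed, the set
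$$P=\{(x,n)\mid \text{the binary expansion of } x \text{ has at most } n \text{ ones}\},$$
which one such loop generates, appears in [11] as an example of a periodic set that is not smooth. The recent decidability results for pushdown VAS [13] and branching VAS [2] go in a different direction: they enrich the control and keep the set of actions finite.

We consider all monotone steps that a finite automaton can recognise in base $k$, equivalently those definable in Büchi arithmetic. This is the setting of regular model checking [4, 20], where one searches for an inductive invariant that is again given by an automaton. Without monotonicity the search can fail, since such systems include Minsky machines. We prove the following.

1. For monotone automatic steps with nested zero tests, automatic inductive invariants always exist when the target is unreachable. Hence reachability is decidable (Theorem 6).
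2. As a consequence, emptiness is decidable for positive expressions over Büchi arithmetic with arbitrarily nested Kleene stars and monotone transitive closures (Corollary 14).
3. For systems with monotone automatic steps, priorities are the only decidable discipline of linear tests. A finite set of conjunctive linear tests keeps reachability decidable exactly when its recession cones form a chain (Theorem 15).
4. In Fibonacci numeration, reachability for monotone automatic steps is undecidable without any test (Theorem 16).

The proof of the first result uses no earlier decidability theorem for VAS. It rests on two ideas.

**Robust membership.** We approximate a reachability relation by a decreasing automatic family $A_0\supseteq A_1\supseteq\dots$, and ask only that the points of $A_n$ of size $O(n)$ be reachable. This modifies the nice overapproximations of [12], in which rays of a linear set must be reachable. The new notion covers sparse sets and is preserved by composition. It also yields the rational polyhedral cones needed to iterate a loop.

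**Minimal counterexamples in place of an order on runs.** The well-quasi-order on runs from [11] is not available here, since its pumping property produces arithmetic progressions. Instead we take one run of infinite length in an ultrapower, and choose a factor that violates the claim and has a minimal downward closure. Such a factor is a sequence of loops that satisfy the claim. It can then be realised by the pump-up and pump-down construction of [21, 15, 16]. The argument is related to the reading of that construction through ideals by Leroux and Schmitz [19], but needs only ideals of configurations. Applying it a second time gives the invariants.

**Structure of the paper.** Section 2 collects preliminaries. Section 3 defines the model and states the main theorem. Section 4 develops robust membership, and Section 5 proves the main theorem. Section 6 treats expressions over Büchi arithmetic, and Section 7 proves the two limits.

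## 2 Preliminaries

We write $x(j)$ for the $j$-th entry of a vector and $\|x\|$ for its maximum norm. For $J\subseteq\{1,\dots,d\}$, the set $\mathbb N^J\subseteq \mathbb N^d$ consists of the vectors that vanish outside $J$. Relations are composed from left to right, and are viewed as sets of vectors when convenient.

For $G\subseteq\mathbb Z^m$, we write $\mathbb N(G)$, $\mathbb Z(G)$ and $\operatorname{cone}(G)$ for the finite combinations of elements of $G$ with natural, integer and non-negative real coefficients. A *rational cone* is a set $\operatorname{cone}(F)$ with $F\subseteq\mathbb Z^m$ finite. The relative interior of a convex set $K$ is $\operatorname{ri}K$, and its closure is $\overline K$. Relative interiors commute with linear maps and Minkowski sums, and $\operatorname{ri}\overline K=\operatorname{ri}K$ [24, §6].

**Automatic sets.** Fix an integer $k\ge2$. A word $w=w_1\dots w_l$ over $\{0,\dots,k-1\}^m$ has value $[w]=\sum_i k^{l-i}w_i$. A set $X\subseteq\mathbb N^m$ is *automatic* if $\{w\mid [w]\in X\}$ is regular. Automatic sets include the semilinear sets, are effectively closed under first-order definitions, and have decidable emptiness [5]. All automata below are deterministic. For all words $\alpha,\beta,\gamma$ we have
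$$[\alpha\beta^j\gamma]=[\alpha\gamma]+t_j\,([\alpha\beta]-[\alpha]),\qquad\text{where } t_j=k^{|\gamma|}\textstyle\sum_{0\le i<j}k^{i|\beta|}. \tag{1}$$

We need two consequences of pumping. The first is folklore. The second is a variant of the theorem of Finkel and Leroux on convex hulls of automatic sets [8].

**Lemma 1.** *For every automatic $R\subseteq\mathbb N^m\times\mathbb N^{m'}$ there is a constant $c$ such that, whenever $(x,y)\in R$, there is $y'$ with $(x,y')\in R$ and $\|y'\|\le c(\|x\|+1)$.*

*Proof.* In an accepted word for $(x,y)$, consider the longest prefix on which all digits of $x$ are zero. Delete cycles of the automaton from this prefix until it is shorter than the number of states. ∎

**Lemma 2.** *For every automatic $B\subseteq \mathbb N^m$ there are finite sets $B_0\subseteq B$ and $F\subseteq\mathbb N^m$ such that $B\subseteq B_0+\mathbb N(F)$, and for each $f\in F$ there is $b$ with $b+tf\in B$ for infinitely many $t\in\mathbb N$.*

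*Proof.* Take an automaton for $B$ with $r$ states. Let $B_0$ consist of the values of accepted words shorter than $r$. Let $F$ consist of the vectors $[\alpha\beta]-[\alpha]$ such that $|\alpha\beta|\le r$, the word $\beta$ is non-empty, and $\alpha$ and $\alpha\beta$ lead to the same state, from which a final state is reachable.

Every accepted word of length at least $r$ has the form $\alpha\beta\gamma$ with such $\alpha,\beta$. The inclusion follows from (1) with $j=1$, by induction on the length. The second claim follows from (1) by varying $j$. ∎

**The ultrapower.** We fix a non-principal ultrafilter on $\mathbb N$ and write $\widehat X$ for the ultrapower of $X$. Elements of $X\subseteq\widehat X$ are *standard*, and the elements of $\widehat{\mathbb N}\setminus\mathbb N$ are *infinite*. Sets and sequences that are represented by a sequence of ordinary ones are *internal*. We use three basic facts [10].

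- *Transfer:* first-order statements carry over between a structure and its ultrapower.
- *Internal induction:* induction over $\widehat{\mathbb N}$ is valid for internal properties.
- *Overspill:* an internal property of all standard $n$ also holds for some infinite $n$.

Sets written without a hat are always ordinary sets. For $x,y\in\widehat{\mathbb N}^m$ we write $x\equiv y$ if $x\in\widehat U\iff y\in\widehat U$ for every automatic $U$.

## 3 Automatic VAS and Automatic Priority VAS

A relation $R\subseteq\mathbb N^d\times\mathbb N^d$ is *monotone* if $(x,y)\in R$ implies $(x+c,y+c)\in R$ for all $c\in\mathbb N^d$.

**Definition 3.** An *automatic priority VAS with states* (automatic PVASS) of dimension $d$ consists of a finite set $Q$ of states, a *level* $\ell(q)\in\{0,\dots,d\}$ for each state, and finitely many edges $(p,R,q)$, where $R\subseteq\mathbb N^d\times\mathbb N^d$ is monotone and automatic. It is an *automatic VASS* if all levels are $0$.

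A *configuration* is a pair $(q,x)\in Q\times\mathbb N^d$ with $x(j)=0$ for all $j\le\ell(q)$. There is a *step* $(p,x)\to(q,y)$ between two configurations if $(x,y)\in R$ for some edge $(p,R,q)$.

We number the states, so that configurations are vectors in $\mathbb N^{d+1}$. A *run* is a finite sequence of configurations connected by steps. The *level* of a sequence of configurations is the largest level of a state in it. We write $c\to_h^*c'$ if a run of level at most $h$ leads from $c$ to $c'$. Nesting enters the proof only through the following observation:

> Adding a vector of $\mathbb N^{\{h+1,\dots,d\}}$ to all configurations of a run of level at most $h$ gives a run.

**Remark 4.** Every automatic set $T$ of pairs defines the monotone automatic relation
$$\operatorname{Mon}(T)=\{(u+c,v+c)\mid (u,v)\in T,\ c\in\mathbb N^d\}.$$
We describe an edge with this label as *consuming* $u$ and *producing* $v$, for any $(u,v)\in T$. Every monotone $R$ equals $\operatorname{Mon}(R)$, so automatic VASS are Petri nets with states and a regular set of transitions. An ordinary Priority VAS becomes an automatic PVASS when each zero test is replaced by a visit to a state of the corresponding level.

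**Example 5.** Let $k=2$. A single edge that produces any power of two generates an infinite set without an infinite arithmetic progression. This set is not almost semilinear. A loop that produces $(0,1)$ or any $(2^m,1)$ generates the set $P$ from the introduction. This set is not automatic, because its complement violates Lemma 1.

A set of configurations is an *inductive invariant* if it is closed under steps. Our main theorem is the following.

**Theorem 6.** *Let $X$ and $Y$ be automatic sets of configurations of an automatic PVASS. If no run leads from $X$ to $Y$, then some automatic inductive invariant contains $X$ and is disjoint from $Y$. Consequently, given the system, $X$ and $Y$, it is decidable whether a run leads from $X$ to $Y$.*

## 4 Robust Membership

**Definition 7.** A *filtration* is a sequence $A_0\supseteq A_1\supseteq\dots$ of subsets of $\mathbb N^m$ such that $\{(n,x)\mid x\in A_n\}$ is automatic. An arbitrary set $X\subseteq\mathbb N^m$ *fills* the filtration if for every $c\in\mathbb N$,
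$$\{x\in A_n\mid \|x\|\le cn\}\subseteq X\quad\text{for all sufficiently large } n.$$
A point $z\in\widehat{\mathbb N}^m$ is *robustly in* $X$ if $X$ fills a filtration with $z\in\widehat{A_n}$ for all standard $n$.

This property is preserved when $X$ is enlarged.

**Lemma 8.**
1. *If $B$ is automatic and $z\in\widehat B$, then $z$ is robustly in $B$. If $z$ is also robustly in $X$, then it is robustly in $X\cap B$, by a filtration of subsets of $B$.*
2. *If $X$ fills a filtration of non-empty sets, then $X\neq\emptyset$. In particular, no point is robustly in $\emptyset$.*
3. *Let $(x,y)$ be robustly in $R$, and let $(y',z)$ be robustly in $R'$. If $y=y'$, then $(x,z)$ is robustly in $R\circ R'$. If $y\equiv y'$, then $R\circ R'\neq\emptyset$.*

*Proof.* For 1, take the constant filtration $B$, and the filtration $A_n\cap B$, respectively. For 2, Lemma 1 gives points of $A_n$ of norm $O(n)$.

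For 3, let $(A_n)$ and $(A_n')$ be the two filtrations and put $C_n=A_n\circ A_n'$. By Lemma 1, a pair in $C_n$ of norm $O(n)$ has an intermediate point of norm $O(n)$. Hence $R\circ R'$ fills $(C_n)$. If $y=y'$, then $(x,z)\in\widehat{C_n}$ for all $n$. If $y\equiv y'$, then $y'$ lies in the range of $\widehat{A_n}$, because the range of $A_n$ is automatic. So $C_n\neq\emptyset$ by transfer, and 2 applies. ∎

Next we show that robust membership determines a rational cone that can be approximated by sums of actual elements.

**Definition 9.** A *cell* of $M\subseteq\mathbb Z^d$ is a set $\mathbb Z(G)\cap\operatorname{ri}K$, where $G\subseteq M$ and $K\subseteq\overline{\operatorname{cone}(G)}$ is a rational cone with the same linear span as $G$.

Subgroups of $\mathbb Z^d$ are finitely generated, so there are only countably many cells.

**Lemma 10.** *Let $z$ be robustly in $X\subseteq\mathbb N^m$, and let $\Delta\colon\mathbb Z^m\to\mathbb Z^d$ be linear. Then $\Delta(z)\in\widehat L$ for some cell $L$ of $\Delta(X)$.*

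*Proof.* If $G$ and $K$ define a cell of $X$, then $\Delta(G)$ and $\Delta(K)$ define a cell of $\Delta(X)$ that contains its image. So we may assume that $\Delta$ is the identity.

Let $H$ be a rational affine subspace of least dimension with $z\in\widehat H$. Let $W$ be its direction space, and let $G=X\cap H$. By Lemma 8, $z$ is robustly in $G$ by a filtration $(A_n)$ of subsets of $H$, and $G\ne\emptyset$. Moreover $z\in\widehat{\mathbb Z(G)}$. Otherwise, since $\mathbb N^m\setminus\mathbb Z(G)$ is semilinear, $z$ would be robustly in $G\setminus\mathbb Z(G)=\emptyset$.

Take an automaton with $r$ states for $\{(n,x)\mid x\in A_n\}$, and let $B=A_{k^r}$.

*Claim: every $x\in B$ is within distance $k^r$ of $\overline{\operatorname{cone}(G)}$.* An accepted word for $(k^r,x)$ has more than $r$ letters. Write it as $\alpha\beta\gamma$, where $|\beta\gamma|\le r$ and $\beta$ labels a non-empty cycle. Let $(e,f)=[\alpha\beta]-[\alpha]$. The first entry of $[\alpha]$ is positive, so $e\ge1$.

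By (1), the points $(n_j,x_j)=[\alpha\beta^j\gamma]$ satisfy $x_j\in A_{n_j}$, $n_j\to\infty$ and $\|x_j\|=O(n_j)$. Hence $x_j\in G$ for large $j$, and $f=\lim x_j/t_j$ lies in $\overline{\operatorname{cone}(G)}$.

Let $a$ consist of the last $m$ entries of $[\alpha]$, and let $\kappa=k^{|\beta\gamma|}/(k^{|\beta|}-1)$. Both $x$ and $\kappa f$ lie in the box $k^{|\beta\gamma|}a+[0,k^{|\beta\gamma|}]^m$. This proves the claim.

Now apply Lemma 2 to $B$. For $f\in F$, the points $b+tf\in B\subseteq H$ show that $f\in W$. By the claim they also show that $f\in\overline{\operatorname{cone}(G)}$. Since $z\in\widehat B$, we have $z-b_0\in\widehat{\operatorname{cone}(F)}$ for some $b_0\in B_0$. The minimality of $H$ implies that $F$ spans $W$.

Let $\varphi$ be an integer linear form that is non-negative on $\operatorname{cone}(F)$ and defines one of its facets. Then $\varphi(z-b_0)\ge0$. This number is not standard, since otherwise $z$ would lie in a proper rational affine subspace of $H$. Fix any $g\in G$. Then $\varphi(z-g)>0$ for each of the finitely many facets, so $z-g\in\widehat{\operatorname{ri}\operatorname{cone}(F)}$.

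Hence $z\in\widehat{\operatorname{ri}K}$ for $K=\operatorname{cone}(F\cup\{g\})$. This cone lies in $\overline{\operatorname{cone}(G)}$, and its span contains $H\supseteq G$. So $G$ and $K$ define the required cell. ∎

## 5 Automatic Priority VAS Have Automatic Inductive Invariants

### 5.1 Proof Outline for Theorem 6

Fix an automatic PVASS. An *internal run* is an element of the ultrapower of the set of runs. Its length and its counter values may be infinite. The following theorem takes the place of almost semilinearity.

**Theorem 11.** *If an internal run of level at most $h$ leads from $c$ to $c'$, then $(c,c')$ is robustly in $\to_h^*$.*

Theorems 11 and 6 are proved by the same two steps. Lemma 12 cuts a minimal counterexample into loops that are not counterexamples. Lemma 13 shows that such a sequence of loops can be realised. For Theorem 6 the loops fit together only up to $\equiv$, so we state both lemmas in that generality.

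### 5.2 Cutting a Minimal Counterexample into Loops

Let $c_0,\dots,c_N$ be an internal sequence of configurations. Its *factors* are the sequences $c_i,\dots,c_j$. A property of factors, not necessarily internal, is *compositional* if

- it holds for all factors with one or two configurations, and
- whenever it holds for $c_i,\dots,c_j$ and for $c_j,\dots,c_l$, it holds for $c_i,\dots,c_l$.

A factor without the property is *bad*. Given a state $q$ and a set $S\subseteq\mathbb N^d$, a *visit* is a position whose configuration lies in $\{q\}\times\widehat S$. A *block* is a factor from one visit to the next.

**Lemma 12.** *Suppose that a compositional property has a bad factor. Then there are a factor $\pi$, a configuration $(q,s_0)$, and a set $S=s_0+\mathbb N^J$ with $J\subseteq\{\ell(q)+1,\dots,d\}$, such that:*

1. *$\pi$ has level $\ell(q)$, begins and ends with a visit, and has no bad block.*
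2. *For every internal colouring of the blocks of $\pi$ with a standard number of colours, some non-empty sequence $\pi'$ of consecutive blocks has the following properties. It is bad. Each colour occurring in $\pi'$ occurs in it an infinite number of times. For every $s\in S$, it has a visit $(q,x)$ with $x\ge s$.*

*Proof.* For a factor $\rho$, let $D(\rho)$ be the set of standard configurations $(p,y)$ such that $\rho$ contains some $(p,x)$ with $x\ge y$. This set is downward closed. By Dickson's lemma there is no infinite strictly decreasing sequence of such sets. Choose a bad $\rho$ for which $D=D(\rho)$ is minimal. Then
$$D(\rho')=D\quad\text{for every bad factor }\rho'\text{ of }\rho. \tag{2}$$

Let $q$ be a state of largest level in $\rho$. Write $D_q=\{y\mid(q,y)\in D\}$ as a finite union of pairwise incomparable boxes $\{y\mid y\le a\}$ with $a\in(\mathbb N\cup\{\infty\})^d$. Pick one box, and let $J=\{j\mid a(j)=\infty\}$. Then $J\subseteq\{\ell(q)+1,\dots,d\}$.

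Let $s_0$ agree with $a$ outside $J$, and let it exceed all finite bounds of all boxes on $J$. Then $s_0$ lies in no other box. Hence the elements of $D_q$ above $s_0$ form exactly the set $S=s_0+\mathbb N^J$. It follows that every configuration $(q,x)$ of $\rho$ with $x\ge s_0$ is a visit.

By (2), a factor of $\rho$ without visits is not bad. By compositionality no block is bad, and the factor $\pi$ from the first to the last visit of $\rho$ is bad. This proves 1.

For 2, start with $\pi$. If some colour occurs a positive standard number of times, delete the blocks of that colour. Finitely many factors remain, and by compositionality one of them is bad. It uses fewer colours. Repeating this step yields a bad factor $\pi'$ in which every colour that occurs does so an infinite number of times. It contains a block because it is bad, and the last property follows from (2). ∎

For $q$ and $S$ as in the lemma, define
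$$R_S=\{(u,v)\in S\times S\mid (q,u)\to^*_{\ell(q)}(q,v)\}.$$
This relation is reflexive on $S$, transitive, and closed under adding $(c,c)$ for $c\in\mathbb N^J$. From now on, $\Delta(u,v)=v-u$.

### 5.3 Realising a Sequence of Loops

**Lemma 13.** *Let $S=s_0+\mathbb N^J$. Let $R\subseteq S\times S$ be reflexive on $S$, transitive, and closed under adding $(c,c)$ for $c\in\mathbb N^J$. Let $L_1,\dots,L_r$ be cells of $\Delta(R)$. Let $(u_i,v_i)_{1\le i\le N}$ be a non-empty internal sequence in $\widehat R$, internally coloured with $1,\dots,r$, such that*

- *(a) $v_i\equiv u_{i+1}$ for all $i<N$;*
- *(b) $v_i-u_i\in\widehat{L_e}$ whenever $i$ has colour $e$, and every colour occurs an infinite number of times;*
- *(c) for every $s\in S$, some $u_i$ or $v_i$ is at least $s$.*

*Then:*

1. *If $v_i=u_{i+1}$ for all $i<N$, then $(u_1,v_N)$ is robustly in $R$.*
2. *If $U,U'$ are automatic with $u_1\in\widehat U$ and $v_N\in\widehat{U'}$, then $R\cap(U\times U')\neq\emptyset$.*

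*Proof.* **The cone.** Write $L_e=\mathbb Z(G_e)\cap\operatorname{ri}K_e$ as in Definition 9. Put $G=\bigcup_eG_e$, $\Gamma=\mathbb Z(G)$ and $K=\sum_eK_e$. Then $K\subseteq\overline{\operatorname{cone}(G)}$, and $K$ and $G$ span the same space $V$. Write
$$K=\{w\in V\mid\varphi_1(w)\ge0,\dots,\varphi_t(w)\ge0\}$$
with integer linear forms, none of which vanishes on all of $V$. We allow $t=0$.

Each $\varphi_l$ is non-negative on every $K_e$, and is not identically zero on some $K_e$. It is then positive on $\operatorname{ri}K_e$. So (b) gives, for every $l$,
$$v_i-u_i\in\widehat\Gamma\ \text{ and }\ \varphi_l(v_i-u_i)\ge0\ \text{ for all } i,\qquad \varphi_l(v_i-u_i)\ge1\ \text{ for an infinite number of } i. \tag{3}$$

**The pumps.** Let $I\subseteq J$ be the set of coordinates in which $u_1$ is infinite. Let $S_{\rm in}$ be the set of elements of $S$ that agree with $u_1$ outside $I$. Define $I'$ and $S_{\rm out}$ in the same way from $v_N$. Consider
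$$C=\{s\in S\mid \text{there is }(u,v)\in R\text{ with }u\in S_{\rm in},\ v-u\in\Gamma,\ v\ge s\}.$$
This set is downward closed in $S$, hence semilinear. It contains $S_{\rm in}$, so $u_1\in\widehat C$.

Suppose that $s\in C$ with witness $(u,v)$, and that $(s,s')\in R$ with $s'-s\in\Gamma$. Adding $v-s\in\mathbb N^J$ gives $(v,s'+v-s)\in R$. By transitivity, $s'\in C$.

By transfer, (3), (a) and internal induction, all $u_i$ and $v_i$ lie in $\widehat C$. By (c), $C=S$. Therefore there is a pair
$$(u,u+a)\in R\quad\text{with } u\in S_{\rm in},\ a\in\Gamma,\ a(j)\ge1\text{ for } j\in J\setminus I.$$
The same argument for the inverse of $R$ gives a pair
$$(v+b,v)\in R\quad\text{with } v\in S_{\rm out},\ b\in\Gamma,\ b(j)\ge1\text{ for } j\in J\setminus I'.$$

**The filtration.** Let $A_n$ be the set of pairs $(x,y)\in S_{\rm in}\times S_{\rm out}$ such that

- $x(j)\ge n$ for $j\in I$, and $y(j)\ge n$ for $j\in I'$;
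- $y-x\in\Gamma$, and $\varphi_l(y-x)\ge n$ for all $l$.

These are Presburger conditions on $(n,x,y)$, so $(A_n)$ is a filtration. We show that $R$ fills it.

Fix $c$, and let $(x,y)\in A_n$ have norm at most $cn$. All thresholds on $n$ below are independent of $(x,y)$. Choose $\varepsilon>0$ with $\varepsilon(\|a\|+\|b\|+1)\le\frac12$ and $\varepsilon|\varphi_l(b-a)|\le\frac12$ for all $l$. Put
$$p=\lfloor\varepsilon n\rfloor,\qquad x'=x+pa,\qquad y'=y+pb.$$
For large $n$ we have $x+ia\ge u$ and $y+ib\ge v$ for $0\le i\le p$. Hence $(x,x')\in R$ and $(y',y)\in R$. Moreover, all coordinates of $x'$ and $y'$ in $J$ are at least $p$. It remains to show $(x',y')\in R$.

The vector $w=y'-x'$ lies in $\Gamma$, and $w/n$ lies in the compact set
$$Z=\{\xi\in V\mid \|\xi\|\le c+1,\ \varphi_l(\xi)\ge\tfrac12\text{ for all } l\}\subseteq\operatorname{ri}K\subseteq\operatorname{ri}\operatorname{cone}(G).$$
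Each point of $\operatorname{ri}\operatorname{cone}(G)$ is interior, within $V$, to the cone of a finite subset of $G$. By compactness there is a finite $G_0\subseteq G$ with $\mathbb Z(G_0)=\Gamma$ and $Z\subseteq\operatorname{ri}\operatorname{cone}(G_0)$.

We claim that $w\in\mathbb N(G_0)$ for large $n$. Only finitely many elements of $\Gamma$ have the form $\sum_{g\in G_0}\theta_gg$ with $0\le\theta_g\le1$. Choose $\mu\in\mathbb N$ such that each of them is an integer combination of $G_0$ with coefficients at least $-\mu$. For large $n$ we can write
$$w-\mu\sum_{g\in G_0} g=\sum_{g\in G_0}\kappa_gg\qquad\text{with real }\kappa_g\ge0.$$
The part $\sum_g(\kappa_g-\lfloor\kappa_g\rfloor)g$ is one of these finitely many elements. Substituting its integer representation gives $w=\sum_g\lambda_gg$ with $\lambda_g\in\mathbb N$.

Order these summands as follows. Let $\tau$ grow from $0$ to $1$, and add $g$ whenever $\lfloor\tau\lambda_g\rfloor$ increases. Starting from $x'$, all partial sums stay within distance $\sum_{g\in G_0}\|g\|$ of the segment from $x'$ to $y'$. Their coordinates in $J$ are therefore at least $p-\sum_g\|g\|$.

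Each $g\in G_0$ lies in $\Delta(R)$. So $(s,s+g)\in R$ for every $s\in S$ whose coordinates in $J$ exceed a fixed bound. For large $n$, all the additions are thus steps of $R$, and $(x',y')\in R$. This shows that $R$ fills $(A_n)$.

**Proof of 1.** Here $v_N-u_1=\sum_i(v_i-u_i)$. By (3), $(u_1,v_N)\in\widehat{A_n}$ for all standard $n$.

**Proof of 2.** Fix a standard $n$. For $\eta\in\{0,\dots,n\}^t$, let $U_\eta$ be the set of all $s\in S$ for which some $x\in U\cap S_{\rm in}$ satisfies
$$x(j)\ge n\ \text{ for } j\in I,\qquad s-x\in\Gamma,\qquad \varphi_l(s-x)\ge\eta(l)\ \text{ for all } l.$$
These finitely many sets are automatic, and $u_1\in\widehat{U_0}$.

Let $\eta_i(l)$ be the number of $i'\le i$ with $\varphi_l(v_{i'}-u_{i'})\ge1$, capped at $n$. By (3), (a) and internal induction, $v_i\in\widehat{U_{\eta_i}}$ for all $i$. By (3), $\eta_N=(n,\dots,n)$. So $(x,v_N)\in\widehat{A_n}$ for some $x\in\widehat U$, and transfer gives $A_n\cap(U\times U')\neq\emptyset$.

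These non-empty sets form a filtration that is filled by $R\cap(U\times U')$. Lemma 8(2) finishes the proof. ∎

### 5.4 Proof of Theorem 11

Consider the following property of a factor of the given run: its pair of ends is robustly in $\to_{h'}^*$, where $h'$ is the level of the factor. Single steps form an automatic relation, so the property is compositional by Lemma 8(1) and (3).

Suppose that there is a bad factor, and apply Lemma 12. Let the $i$-th block of $\pi$ lead from $(q,u_i)$ to $(q,v_i)$. Then $(u_i,v_i)\in\widehat{R_S}$. The block is not bad, so by Lemma 8(1) this pair is robustly in $R_S$.

Enumerate the cells of $\Delta(R_S)$ as $L_1,L_2,\dots$, allowing repetitions. Colour block $i$ with the least $e$ such that $v_i-u_i\in\widehat{L_e}$. By Lemma 10 this index exists and is standard. The colouring is internal, so it has a largest value, which is also standard.

Take $\pi'$ from Lemma 12(2). Lemma 13(1), applied with the cells whose colours occur in $\pi'$, shows that the counter vectors at the ends of $\pi'$ form a pair robustly in $R_S$. Hence $\pi'$ is not bad, a contradiction. ∎

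### 5.5 Proof of Theorem 6

Enumerate the automatic sets of configurations. Write $c\sim_nc'$ if none of the first $n$ sets distinguishes $c$ from $c'$. This equivalence has finitely many classes, all automatic. For infinite $\nu$, the relation $c\sim_\nu c'$ implies $c\equiv c'$.

Assume that every automatic inductive invariant containing $X$ meets $Y$. We show that a run leads from $X$ to $Y$.

Consider the configurations reachable from $X$ by steps and by jumps inside $\sim_n$-classes. They form a union of classes that is closed under steps, so they include an element of $Y$. By transfer, with $n$ infinite, there is an internal sequence $c_0,\dots,c_N$ from $\widehat X$ to $\widehat Y$ such that $c_i\to c_{i+1}$ or $c_i\equiv c_{i+1}$ for every $i<N$.

Call a factor from $c$ to $c'$ of level $h$ *sound* if, for all automatic $U,U'$ with $c\in\widehat U$ and $c'\in\widehat{U'}$, an ordinary run of level at most $h$ leads from $U$ to $U'$. It suffices to prove that the whole sequence is sound.

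*Soundness is compositional.* A step is sound by transfer. A jump or a single configuration is sound because a run of length zero suffices.

Now consider a sound factor from $c$ to $c'$. For every standard $n$, a run connects the $\sim_n$-class of $c$ to that of $c'$, within the level of the factor. By overspill, there is an internal run within that level whose ends are $\equiv$-equivalent to $c$ and $c'$.

Given two adjacent sound factors of level at most $h$, take such an internal run for each. Let $U,U'$ be automatic sets whose ultrapowers contain the outer ends. By Theorem 11 and Lemma 8(1), the ends of the first run are robustly in $\to_h^*$ restricted to sources in $U$. Likewise, the ends of the second are robustly in $\to_h^*$ restricted to targets in $U'$. The inner ends are $\equiv$-equivalent, so Lemma 8(3) gives a run of level at most $h$ from $U$ to $U'$.

*Every factor is sound.* Suppose otherwise, and apply Lemma 12.

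First, finitely many cells $L_1,\dots,L_r$ of $\Delta(R_S)$ cover $\Delta(R_S)$. If not, then for every $n$ some pair in $R_S$ has its difference outside the first $n$ cells. Taking $n$ infinite gives a pair in $\widehat{R_S}$ whose difference lies in $\widehat L$ for no cell $L$. This contradicts Theorem 11 and Lemma 10.

All blocks of $\pi$ are sound. So the following internal statement holds for every standard $n$: for each block, say from $c$ to $c'$, there is $(u,v)\in\widehat{R_S}$ with $(q,u)\sim_nc$ and $(q,v)\sim_nc'$. By overspill it holds for some infinite $n$. For this $n$, choose such pairs $(u_i,v_i)$ internally, and colour block $i$ with the least $e$ such that $v_i-u_i\in\widehat{L_e}$.

Take $\pi'$ from Lemma 12(2). The pairs chosen for its blocks satisfy (a) and (b) of Lemma 13, for the colours that occur in $\pi'$. They also satisfy (c), because the sets $\{x\mid x\ge s\}$ are automatic. By Lemma 13(2), $\pi'$ is sound, a contradiction.

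*Decidability.* Enumerate in parallel all runs and all automata. Stop on finding a run from $X$ to $Y$, or an inductive invariant that contains $X$ and avoids $Y$. The conditions on the invariant are first-order statements about automatic sets, so they can be checked. We have shown that one of the two searches succeeds. ∎

## 6 Regular Expressions over Büchi Arithmetic

Presburger arithmetic with Kleene stars is decidable because the monoid generated by a semilinear set is effectively semilinear [22, 14]. Example 5 shows that automatic sets lack this closure property. Emptiness remains decidable nevertheless. Consider the expressions
$$E::=A\ \mid\ E\cup E\ \mid\ E\times E\ \mid\ T(E)\ \mid\ \operatorname{Mon}(E)^*.$$
Here $A$ is an automatic set, and $T(E)$ is the image of $E$ under an automatic relation $T$. The last operation applies to $E\subseteq\mathbb N^m\times\mathbb N^m$ and denotes the reflexive transitive closure of $\operatorname{Mon}(E)$.

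Projections, intersections, compositions and Minkowski sums are expressible by images and products. The Kleene star $\mathbb N(E)$ is an image of $\operatorname{Mon}(\{0\}\times E)^*$.

**Corollary 14.** *Emptiness of these expressions is decidable.*

*Proof.* We adapt the translation from regular expressions to Priority VAS in [11]. By induction on $E$, we construct an automatic PVASS with states $p,q$ such that $E=\{x\mid(p,0)\to^*(q,(0,x))\}$. Then Theorem 6 applies. For an automatic set, one edge suffices.

For the other cases, place the systems for the subexpressions on a common initial segment of the counters, and append fresh output counters. To *call* a subexpression, enter its initial state with this segment equal to zero. Leave its final state by an edge that consumes a vector $x$ from its output counters and enters a state whose level covers the whole segment. This is possible exactly for the vectors $x$ in the subexpression. The same edge may consume and produce vectors on the fresh counters, in any automatic relation to $x$.

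One call implements an image. A choice between two calls implements a union, and two consecutive calls implement a product. For $\operatorname{Mon}(E)^*$, use fresh counters $(y,y')$ and first produce an arbitrary $(c,c)$ on them. Then call $E$ any number of times. For each result $(u,v)$, consume $u$ from $y'$ and produce $v$ on $y'$. ∎

## 7 Limits of Decidability

### 7.1 Linear Tests Must Be Nested

A *test* is a non-empty set $T=\{x\in\mathbb N^m\mid Ax\ge b\}$, with $A$ and $b$ integral. Its *recession cone* is $C(T)=\{x\in\mathbb Q_{\ge0}^m\mid Ax\ge0\}$. Let $\mathcal T$ be a finite set of tests on $\mathbb N^m$. An *automatic $\mathcal T$-VASS* is an automatic VASS of any dimension $d\ge m$ with additional edges labelled by tests $T\in\mathcal T$. Such an edge changes no counter, and requires that the first $m$ counters form a vector in $T$.

**Theorem 15.** *Fix $\mathcal T$. Reachability between two given configurations of a given automatic $\mathcal T$-VASS is decidable if and only if the cones $C(T)$, $T\in\mathcal T$, are totally ordered by inclusion.*

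*Proof.* "$\Leftarrow$": Number the tests so that $C(T_1)\supseteq\dots\supseteq C(T_r)$. For each inequality $\iota\colon f\cdot x\ge\beta$ of each test, add two counters $p_\iota,n_\iota$ with the invariant $p_\iota-n_\iota=f\cdot x-\beta$. Extend each edge relation by allowing every change of $p_\iota,n_\iota$ that changes their difference by the same amount as $f\cdot x$. The extended relation is monotone and automatic. Order the counters so that the $n_\iota$ of $T_1$ come first, then those of $T_2$, and so on.

Consider an inequality $\iota$ of $T_j$ with $j\le i$. Its form $f$ is non-negative on $C(T_i)$, hence bounded below on $T_i$. Choose $h_{\iota,i}\in\mathbb N$ with $f\cdot x-\beta\ge-h_{\iota,i}$ on $T_i$, taking $h_{\iota,i}=0$ when $j=i$. Then $x\in T_i$ if and only if the invariant can be satisfied with $n_\iota=h_{\iota,i}$ for all these $\iota$.

A test of $T_i$ is therefore simulated as follows. Apply the extended identity relation, and subtract $h_{\iota,i}$ from each of these $n_\iota$. Pass through a state whose level is the number of these counters, and add the constants back. The result is an automatic PVASS. Theorem 6 applies, with the sets of all representations of the source and of the target.

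"$\Rightarrow$": Let $T,T'$ have incomparable cones. Choose $a\in T$, $a'\in T'$, and integer vectors $u\in C(T)\setminus C(T')$ and $v\in C(T')\setminus C(T)$. Let $M$ be a sufficiently large power of $k$. We claim that for all $B\in\{M,M^2,\dots\}$ and all $t\in\{1,M,M^2,\dots\}$ with $t\le B$,
$$a'+(B-t)u+tv\in T'\iff t=B\iff a+(B-t)v+tu\in T. \tag{4}$$

For $t=B$ both memberships are clear. Otherwise $t\le B/M$. Some inequality $f\cdot x\ge\beta$ of $T'$ has $f\cdot u\le-1$. On the left vector in (4), the value of $f$ is at most
$$f\cdot a'-B+\tfrac BM\,|f\cdot(v-u)|,$$
which is below $\beta$ for all $B\ge M$ when $M$ is large. The other case is symmetric.

We simulate a Minsky machine with counters $x_1,x_2$. Let $y$ denote the first $m$ counters, and use further counters $x_i,\bar x_i$. The first edge chooses $B\in\{M,M^2,\dots\}$ and produces $y=a+Bu$ and $\bar x_1=\bar x_2=B$. Increments and decrements preserve $x_i+\bar x_i=B$. A zero test of $x_i$ is replaced by four edges:

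1. For any power $t$ of $M$, consume $a+tu$ from $y$ and $t$ from $\bar x_i$. Produce $a'+tv$ on $y$ and $t$ on $\bar x_i$.
2. Test $T'$.
3. Apply the inverse of the relation in step 1.
4. Test $T$.

By (4), both choices of $t$ must equal $B$. So these edges can be traversed exactly when $\bar x_i=B$, that is, when $x_i=0$, and they restore $y$. In the halting state, allow all counters to be decremented. This state is reachable with all counters zero if and only if the machine halts. ∎

### 7.2 Fibonacci Numeration Is Undecidable

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and let $\phi$ be the golden ratio. A set is *Fibonacci-automatic* if the Zeckendorf representations of its elements form a regular language. These sets also include the semilinear sets and are effectively closed under first-order definitions. They further include $\{(F_n,F_{n+1})\mid n\ge2\text{ even}\}$ and the graph of $s\mapsto\lfloor\phi s\rfloor$ [25].

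Their cones can be irrational, so Lemma 10 has no analogue. This is enough to validate unboundedly many zero tests by one final check, in the spirit of [6].

**Theorem 16.** *Reachability between two given configurations is undecidable for VASS whose edges are monotone Fibonacci-automatic relations, without any tests.*

*Proof.* For even $n\ge2$ we have
$$F_{n+1}-\phi F_n=\phi^{-n}\qquad\text{and}\qquad \phi^n+\phi^{-n}=2F_{n+1}-F_n.$$
So $N_n=2F_{n+1}-F_n-1$ satisfies $N_n<\phi^n<N_n+1$.

We simulate a Minsky machine that empties its counters before halting. We use counters $x_i,\bar x_i$ as above, and three more counters $r,s,t$. The first edge chooses an even $n\ge2$ and produces $\bar x_1=\bar x_2=F_n$ and $r=N_n$.

A zero test of $x_i$ becomes a single edge. It chooses an even $m\ge2$, consumes and produces $F_m$ on $\bar x_i$, decrements $r$, and adds $(F_m,F_{m+1})$ to $(s,t)$. In the halting state, this edge for $x_1$ may be repeated. The last edge consumes an arbitrary vector with $r=0$ and $t\le\lfloor\phi s\rfloor+1$, and the target has all counters zero.

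A run to the target thus uses exactly $N_n$ test edges, with indices $m_j\le n$, and satisfies
$$\sum_j\phi^{-m_j}=t-\phi s\le1.$$
If some $m_j<n$, this sum is at least $(N_n-1+\phi^2)\phi^{-n}>(N_n+1)\phi^{-n}>1$. Hence all $m_j=n$, every simulated zero test is correct, and the machine halts.

Conversely, if the machine halts, take $n$ large and all $m_j=n$. The sum is then $N_n\phi^{-n}<1$, and the target is reached. ∎

## 8 Conclusion

For counter systems whose steps are recognised by automata in an integer base, monotonicity suffices for decidable reachability and for the existence of automatic inductive invariants, also with nested zero tests. Two linear tests with incomparable recession cones make the problem undecidable, and so does a change to Fibonacci numeration.

Three questions remain open.

1. The problem inherits Ackermann-hardness from VAS, but our proof gives no upper bound on its complexity.
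2. We do not know whether Theorem 6 extends to pushdown or branching control.
3. The undecidability half of Theorem 15 uses edges that are not semilinear, so it does not classify the linear tests that can be added to an ordinary VASS. One case that we cannot decide is the pair of tests "$z=0$ and $x\ge y$" and "$z=0$ and $x\le y$".

## References

[1] C. Bizière, J. Leroux, G. Sutre. A forward-only construction of semilinear inductive invariants for VAS. arXiv:2606.27166, 2026.

[2] C. Bizière, J. Leroux, G. Sutre. Solving the reachability problem for branching vector addition systems via semilinear inductive invariants. arXiv:2607.09558, 2026.

[3] R. Bonnet. *Theory of Well-Structured Transition Systems and Extended Vector-Addition Systems.* PhD thesis, ENS Cachan, 2013.

[4] A. Bouajjani, B. Jonsson, M. Nilsson, T. Touili. Regular model checking. In *CAV*, 2000.

[5] V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and $p$-recognizable sets of integers. *Bull. Belg. Math. Soc.* 1, 1994.

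[6] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, F. Mazowiecki. The reachability problem for Petri nets is not elementary. In *STOC*, 2019.

[7] W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *FOCS*, 2021.

[8] A. Finkel, J. Leroux. The convex hull of a regular set of integer vectors is polyhedral and effectively computable. *Inf. Process. Lett.* 96, 2005.

[9] G. Geeraerts, A. Heußner, M. Praveen, J.-F. Raskin. ω-Petri nets. arXiv:1301.6572, 2013.

[10] R. Goldblatt. *Lectures on the Hyperreals.* Springer, 1998.

[11] R. Guttenberg. Flattability of priority vector addition systems. In *ICALP*, 2024.

[12] R. Guttenberg, W. Czerwiński, S. Lasota. Reachability and related problems in vector addition systems with nested zero tests. In *LICS*, 2025. arXiv:2502.07660.

[13] R. Guttenberg, E. Keskin, R. Meyer. PVASS reachability is decidable. arXiv:2504.05015.

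[14] C. Haase, G. Zetzsche. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. In *LICS*, 2019.

[15] S. R. Kosaraju. Decidability of reachability in vector addition systems. In *STOC*, 1982.

[16] J.-L. Lambert. A structure to decide reachability in Petri nets. *Theor. Comput. Sci.* 99, 1992.

[17] J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. In *LICS*, 2009.

[18] J. Leroux. The reachability problem for Petri nets is not primitive recursive. In *FOCS*, 2021.

[19] J. Leroux, S. Schmitz. Demystifying reachability in vector addition systems. In *LICS*, 2015.

[20] A. W. Lin, P. Rümmer. Regular model checking revisited. arXiv:2005.00990, 2020.

[21] E. W. Mayr. An algorithm for the general Petri net reachability problem. In *STOC*, 1981.

[22] R. Piskac, V. Kuncak. Linear arithmetic with stars. In *CAV*, 2008.

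[23] K. Reinhardt. Reachability in Petri nets with inhibitor arcs. *Electron. Notes Theor. Comput. Sci.* 223, 2008.

[24] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[25] J. Shallit. *The Logical Approach to Automatic Sequences.* Cambridge University Press, 2022.
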